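# The Sample Complexity of Simple Kriging under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging weights depend on a covariance function that often has to be learned from a single realization of a random field. Siviero, Chautru and Clémençon cast this as a learning problem: from $n$ training values, build a linear rule that predicts an independent copy of the field over the unit square from its values at $d$ input sites. They sample on a regular grid and leave other designs open. We determine what the best design can achieve, for quasi-uniform input sites and a nonparametric class of isotropic Gaussian fields with finite range. Relative to the oracle risk, the minimax excess risk is of exact order
$$\min\{1,\ d^{3/2}/(n\wedge d)^2\}.$$
Efficient Kriging can thus be learned if and only if $n\gg d^{3/4}$, whereas the regular grid requires $n\gg d$. The lower bound covers sequentially chosen sites, and the threshold cannot be lowered by larger domains or independent replicates. It is attained by a non-sequential design contained in a thin strip. For a field observed on an entire compact set, the critical box dimension is $3/2$. The lower bound also shows that the in-fill rate $O_{\mathbb P}(1/\sqrt n)$ stated in the original work cannot hold.

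## 1 Introduction

Kriging predicts a random field at unobserved locations by a linear combination of $d$ observed values, with weights computed from the covariance function. When the covariance is unknown, measurements must be spent on learning it, and one has to decide how many to take and where. Siviero, Chautru and Clémençon [14] gave this problem a nonparametric, finite-sample formulation. An isotropic Gaussian field with finite range is observed once, at $n$ grid points of $[0,1]^2$. The weights built from these data are judged by their excess integrated risk on an independent copy. An excess risk bound of order $d^2\sqrt{\log n/n}$ is stated there, and irregular training designs are singled out as an open problem.

On a bounded domain the covariance cannot in general be estimated consistently [11, 20]. Kriging with a wrong covariance may nevertheless become efficient as the input sites fill the domain [15, 13, 10]. The effect of the training design has mostly been studied in parametric models, where irregular and clustered designs are known to help [21, 3]. Castruccio [4] recently bounded the information that any design carries about finitely many coefficients of the spectral tail. The closest nonparametric work known to us is that of Eldar, Li, Musco and Musco [6]. They show that estimating a $d\times d$ Toeplitz covariance in operator norm requires reading at least of order $d$ entries, even sequentially.

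This article gives the minimax excess risk over all training designs, up to constant factors. There are about $\sqrt d$ relevant unknowns, one for each ring of unit width in the frequency plane. One might therefore expect $\sqrt d$ measurements to suffice, while the grid needs at least $d$. The answer is $d^{3/4}$. The exponent comes from the decay of the Fourier transform of the circle, which also produces the exponent $3/2$ in Falconer's theorem on distance sets [7]. That isotropy permits high-frequency spectral estimation from one realization is known, notably on the sphere [12]. We are not aware of an earlier result identifying the sampling cost of learning the Kriging rule.

Section 2 describes the framework. Section 3 states the lower bound and constructs a matching procedure. Section 4 treats particular designs, and Section 5 lists open questions. The proofs are in the Appendix.

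## 2 Theoretical Background

We write $|\cdot|$ for the Euclidean norm and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Fourier transforms are normalized by $u(x)=\int e^{i\omega\cdot x}\hat u(\omega)\,d\omega$. The Sobolev norms are $\|u\|_t^2=(2\pi)^2\int\langle\omega\rangle^{2t}|\hat u|^2$, and $\|u\|_S$ is the $L^2$ norm on $S=[0,1]^2$. The average of $e^{i\omega\cdot x}$ over rotations of $\omega$ is $J_0(|\omega||x|)$, and $J_0(t)^2\le C/(1+t)$. The least number of discs of radius $\eta$ that cover $E$ is $N(E,\eta)$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $(\nu,r,m,M,q)$ below.

### 2.1 Learning a Kriging Rule

Fix $\nu>1/4$, $0<r<\sqrt2$ and $0<m<M$. Let $\mathcal C$ be the class of radial covariances $c$ on $\mathbb R^2$ such that $c(x)=0$ for $|x|\ge r$ and
$$m\le\langle\omega\rangle^{2\nu+2}\,\hat c(\omega)\le M\qquad(\omega\in\mathbb R^2).\tag{1}$$

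**Assumption 1.** *The field $X$ is centered and Gaussian, with covariance in $\mathcal C$. Some $c_0\in\mathcal C$ satisfies (1) with $2m$ and $M/2$ in place of $m$ and $M$.*

The second condition holds when $M/m$ exceeds a constant depending on $(\nu,r)$. Indeed, one can multiply a Matérn covariance by $\phi*\phi$, where $\phi$ is smooth and radial with small support. The value $\nu=1/2$ corresponds to the roughness of the exponential model.

**Assumption 2.** *Put $\delta=d^{-1/2}$. For some $q\ge1$, the input sites $s_1,\dots,s_d\in S$ are at mutual distance at least $\delta/q$, and every point of $S$ is within $q\delta$ of one of them. Moreover $d\ge d_0$, a sufficiently large constant.*

Both assumptions are in force throughout.

**Simple Kriging.** For a function $u$, write $u(\mathbf s)=(u(s_i))_{i\le d}$. A rule is a measurable map $\Lambda:S\to\mathbb R^d$, with risk
$$L_c(\Lambda)=\int_S\mathbb E\big(X_s-\Lambda(s)^\top X(\mathbf s)\big)^2ds.$$
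Let $\Sigma_c=(c(s_i-s_l))_{i,l}$ and $\Sigma_0=\Sigma_{c_0}$. The oracle rule is $\Lambda_c(s)=\Sigma_c^{-1}(c(s-s_i))_{i\le d}$, and its risk is denoted by $L_c^*$. The excess risk is
$$\mathcal E_c(\Lambda)=L_c(\Lambda)-L_c^*=\int_S(\Lambda-\Lambda_c)^\top\Sigma_c(\Lambda-\Lambda_c)\,ds .$$
By (1), the quadratic forms $\Sigma_c$, $c\in\mathcal C$, agree up to a factor $M/m$.

**Learning procedures.** Let $E\subset\mathbb R^2$ be compact, let $1\le n\le\infty$, and let $X'$ be an independent copy of $X$ with continuous paths. An *$(n,E)$-procedure* observes $X'$ at $n$ sites of $E$ and returns a rule $\tilde\Lambda$. Each site may depend on the values already seen and on independent randomness. The case $n=\infty$ amounts to observing $X'$ on all of $E$. The class $\mathcal C$ and the input sites are known. We study
$$\mathcal R(n,E)=\inf_{(n,E)\text{-procedures}}\ \sup_{c\in\mathcal C}\ \mathbb E\,\mathcal E_c(\tilde\Lambda).$$

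*Remark 1 (Scope).* As in [14], the weights are computed from the training data alone and are not refitted on $X(\mathbf s)$. Large sets $E$ cover the out-fill setting. They also cover independent replicates, since squares at distance at least $r$ from one another carry independent copies of the field.

### 2.2 Kernel Interpolation

For $y\in\mathbb R^d$, let $I_cy=\Lambda_c(\cdot)^\top y$, viewed as a function on $\mathbb R^2$. We abbreviate $I_c(u(\mathbf s))$ to $I_cu$. The reproducing kernel Hilbert space of $c$ has squared norm $\int|\hat u|^2/\hat c\asymp\|u\|_{\nu+1}^2$. In this space $I_cy$ is the interpolant of $y$ of least norm, and its squared norm is $y^\top\Sigma_c^{-1}y$ [19]. The following facts are standard (compare [18]).

**Lemma 1.** *For every $c\in\mathcal C$:*

*(i) $\|u-I_cu\|_S\lesssim\delta^{\nu+1}\|u\|_{\nu+1}$;*

*(ii) $y^\top\Sigma_c^{-1}y\asymp\|I_cy\|_{\nu+1}^2\lesssim\delta^{-2\nu}|y|^2$ and $\|I_cy\|_S\lesssim\delta|y|$;*

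*(iii) $L_c^*\asymp d^{-\nu}$.*

The rule $\Lambda_{c_0}$ uses no training data and has risk at most $(M/m)L^*_{c_0}\lesssim d^{-\nu}$. Learning efficient Kriging therefore means making $d^{\nu}\mathcal R(n,E)$ tend to zero.

## 3 Main Results

We first relate the excess risk to the error in the covariance. We then state the lower bound and describe the procedure that attains it.

### 3.1 Viewing the Excess Risk as a Seminorm

For a bounded continuous radial function $\Delta$, put $\Delta^i=\Delta(\cdot-s_i)$ and $\mathbf v(s)=\big((\Delta^i-I_c\Delta^i)(s)\big)_{i\le d}$. Define the seminorm $T_c$ by
$$T_c(\Delta)^2=\int_S\mathbf v(s)^\top\Sigma_0^{-1}\mathbf v(s)\,ds .$$

**Proposition 1.** *Let $c,c'\in\mathcal C$.*

*(i) $\mathcal E_c(\Lambda_{c'})\asymp T_c(c'-c)^2$.*

*(ii) $T_c(\Delta)\lesssim\delta^{\nu+1}\|\Delta\|_{2\nu+2}$.*

*(iii) $T_c(\Delta)^2\lesssim\delta^{-2\nu}\big(\sum_i\|\Delta^i\|_S^2+\delta^2\sum_{i,l}\Delta(s_i-s_l)^2\big)$.*

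*(iv) For each $C_0\ge1$ there is $A\ge1$, depending only on $C_0$ and the fixed parameters, with the following property. Suppose that $\Delta$ vanishes for $|x|\ge1/4$ and that, for some $W\ge A/\delta$,*
$$\|\Delta\|_t\le C_0W^t\|\Delta\|_0<\infty\quad\text{for }t\in\{-\nu-1,\,2\}.$$
*Then $T_c(\Delta)\gtrsim\delta^{-\nu-1}\|\Delta\|_0$.*

Assertion (iv) says that a covariance error oscillating at a scale finer than $\delta$ always alters the Kriging weights.

### 3.2 Lower Bounds for Arbitrary Designs

**Theorem 1.** *There is a constant $\kappa>0$ such that the following holds. For every compact $E\subset\mathbb R^2$, every $n\le\infty$ and every $(n,E)$-procedure, there is $c\in\mathcal C$ for which, with probability at least $1/7$,*
$$\mathcal E_c(\tilde\Lambda)\ \ge\ \kappa\,d^{-\nu}\min\Big\{1,\ \frac{d^{3/2}}{(n\wedge N(E,\delta))^2}\Big\}.$$

The exponent can be guessed as follows. Change the spectral density by a constant factor on one ring of radius about $1/\delta$ and width $1$. The correlation between two local contrasts of scale $\delta$, at a distance of order one from each other, then moves by about $\delta^{3/2}$. A factor $\delta$ is the share of that ring, and a factor $\delta^{1/2}$ is the decay of $J_0$. Since $n$ sites form about $n^2$ pairs, the information on the ring should be $n^2\delta^3$.

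The proof must also handle tight clusters of sites and sequential choices. For clusters, we reduce the experiment to reading blocks of a well-conditioned Gaussian vector, a bounded number of blocks per site. For sequential choices, we prove an information inequality (Lemma 3) that loses no logarithmic factor here.

Well-separated designs face a second obstruction, because they miss the short lags.

**Proposition 2.** *If the points of $E$ are at mutual distance at least $\eta$, then*
$$\mathcal R(\infty,E)\gtrsim d^{-\nu}\min\{1,\eta^2d\}^{2\nu+1}.$$

### 3.3 Nonparametric Covariance Estimation in a Strip

For $0<w\le1$, let $S_w$ be the set of points of $S$ within distance $w$ of the main diagonal, so that $S_1=S$. Let $c_W$ be the part of $c$ with frequencies $W\le|\omega|<2W$. We estimate each $c_W$ from its own sample of finite differences. This combines the ideas of generalized quadratic variations [9] and multilevel Monte Carlo [8].

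**The design.** Put $p=\lceil\nu+1\rceil$ and $\gamma=(\sqrt2-r)/5$. Let $P$ be the rectangle with the same center as $S$, of length $r+2\gamma$ along the diagonal and of width $\gamma w$. For $x\in P$ and a unit vector $e$, set
$$Y(x,e)=\sum_{l=-p}^p(-1)^l\binom{2p}{p+l}X'_{x+le/W}.$$
Draw $(x_a,e_a)$ and $(x_a',e_a')$, $1\le a\le n_W$, independently and uniformly from the product of $P$ and the unit circle. Evaluating $Y$ at these pairs uses $(4p+2)n_W$ sites.

**The estimator.** Let $\bar\rho$ be the rotational average of the density of $x_1-x_1'$. For a continuous radial function $G$, put $G^\circ(z)=G(z)/\bar\rho(z)$ if $|z|\le r+\gamma$, and $G^\circ(z)=0$ otherwise. Define
$$U(G)=\frac1{n_W^2}\sum_{a,a'}Y(x_a,e_a)\,Y(x'_{a'},e'_{a'})\,G^\circ(x_a-x'_{a'}).$$
Let $b(\omega)$ be the average of $(2-2\cos(\omega\cdot e))^p$ over unit vectors $e$. It is radial, continuous and positive away from the origin. The estimator of $c_W$ is
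$$\tilde c_W(z)=\int_{W\le|\omega|<2W}e^{i\omega\cdot z}\,\frac{U\big(J_0(|\omega|\,|\cdot|)\big)}{(2\pi)^2\,b(\omega/W)^2}\,d\omega .\tag{2}$$

**Proposition 3.** *Suppose that $W\ge2p/(\gamma w)$, and put $v_W=1/n_W+1/(wW^2)$. All the sites used lie in $S_w$. For every $c\in\mathcal C$ and $z\in\mathbb R^2$,*
$$\mathbb E\|\tilde c_W-c_W\|_{2\nu+2}^2\lesssim W^5v_W^2,\qquad \mathbb E\big(\tilde c_W(z)-c_W(z)\big)^2\lesssim\frac{W^{2-4\nu}v_W^2}{1+W|z|}.$$

### 3.4 Minimax Excess Risk in Simple Kriging

**The plug-in rule.** Let $\mathcal W$ be the set of powers of two in $[2pd^{1/4}/\gamma,\ d]$, and let $\tilde c=\sum_{W\in\mathcal W}\tilde c_W$. By Proposition 1(iii), the seminorm $T=\sup_{c\in\mathcal C}T_c$ is continuous for the uniform norm. Fix a uniformly dense sequence in $\mathcal C$, and let $c^\star$ be its first term such that
$$T(\tilde c-c^\star)\le\inf_{c'\in\mathcal C}T(\tilde c-c')+\delta^{\nu+1}.$$
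The learned rule is $\Lambda_{c^\star}$.

**Theorem 2.** *For all $n\le\infty$ and $0<w\le1$,*
$$\mathcal R(n,S_w)\ \asymp\ d^{-\nu}\min\Big\{1,\ \frac{d^{3/2}}{(n\wedge wd)^2}\Big\}.$$
*The upper bound is attained by a randomized design drawn before any observation is made.*

Taking $w=1$ gives the rate announced in the abstract. When $d^{3/4}\le n\le d$, a strip of width $n/d$ is as good, up to constants, as any compact domain.

The construction also identifies how large a single training set must be in order to serve all values of $d$.

**Corollary 1.** *Let $d\to\infty$, with input sites satisfying Assumption 2.*

*(i) If $E$ is compact and $\liminf_{\eta\to0}\eta^{3/2}N(E,\eta)<\infty$, then $d^\nu\mathcal R(\infty,E)$ does not tend to zero. This applies whenever $E$ has lower box dimension less than $3/2$.*

*(ii) There is a random compact set $E\subset S$, independent of $X'$ and not depending on $d$, such that $N(E,\eta)\lesssim\eta^{-3/2}\log(1/\eta)$ for all $\eta\le1/2$. From the values of $X'$ on $E$ one can build rules satisfying $\sup_{c\in\mathcal C}\mathbb E\,\mathcal E_c(\tilde\Lambda)/L_c^*\lesssim(\log d)^{-2}$.*

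## 4 Illustrative Examples

**Regular grids.** The grid of [14] has mesh at least $n^{-1/2}$. By Theorem 1 and Proposition 2, every procedure based on it has worst-case relative excess risk at least of order
$$d^{-1/2}+\min\{1,d/n\}^{2\nu+1}.$$
For $\nu=1/2$, the grid needs $n\gtrsim d^{5/4}$ sites to reach the level $d^{-1/2}$. The design of Section 3.3 reaches that level with $d$ sites.

**Transects.** A fixed finite union of rectifiable curves has $N(E,\delta)=O(\sqrt d)$. Even continuous observation along such curves leaves a relative excess risk of order one.

The table gives the exact order of the minimax relative excess risk, for every $\nu>1/4$.

| Training design | $n\asymp d^{3/4}$ | $n\asymp d^{7/8}$ | $n\asymp d$ |
|---|---|---|---|
| Fixed transects | $1$ | $1$ | $1$ |
| Regular grid on $S$ | $1$ | $1$ | $1$ |
| Best design in $S$ | $1$ | $d^{-1/4}$ | $d^{-1/2}$ |

*Remark 2 (On the in-fill bound of [14]).* Take $\nu=1$ and $r=1/2$, and fix the input sites. Assumptions 1–7 of [14] then hold with constants that are uniform over $\mathcal C$:

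- The covariances and their continuous gradients are uniformly bounded, by (1).
- The periodized spectral density equals $c(0)/(2\pi)^2$, by Poisson summation.
- The eigenvalues of $\Sigma_c$ are comparable to those of $\Sigma_0$.

Theorem 1 gives, for every $n$, an excess risk $\gtrsim d^{-3/2}$ with probability at least $1/7$ for some $c\in\mathcal C$. Hence Theorem 1(ii) of [14] is false as stated, and no other estimator can repair it. Its proof uses a bound, uniform in $n$, on the spectrum of the training covariance matrix. Under in-fill sampling the largest eigenvalue is in fact of order $n$. Failure at fixed $d$ is to be expected from [11, 20]. Theorem 2 gives its exact size, $\mathcal R(\infty,S)\asymp d^{-\nu-1/2}$.

## 5 Conclusion

For the isotropic class considered here, the threshold for learning the Kriging rule of $d$ well-spread sites is $d^{3/4}$ measurements. Neither sequential sampling nor replication lowers it, and the regular grid misses it by a power of $d$. Our procedure uses a known smoothness $\nu>1/4$ and a randomized design, and we have not studied the computational cost of the projection onto $\mathcal C$. Adaptation to $\nu$, deterministic designs and higher dimensions remain to be treated.

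---

Appendix A collects general inequalities. Appendix B proves the results of Sections 2 and 3. Throughout, $p=\lceil\nu+1\rceil$.

## A Auxiliary Results

### A.1 Sobolev Inequalities

**Scattered zeros.** We use the following case of [1, Theorem 4.1]. For $t>1$ there are $h_t,C_t>0$ with this property: if $u$ vanishes on a finite subset of $S$ that comes within distance $h\le h_t$ of every point of $S$, then
$$\|u\|_S\le C_th^t\|u\|_t.\tag{3}$$

**Local suprema.** For $t>1$ and any grid of squares $Q$ of side $\eta$,
$$\sum_Q\sup_Q|u|^2\le C_t\,\eta^{-2}\int\langle\eta\omega\rangle^{2t}|\hat u|^2.\tag{4}$$
To see this, rescale to $\eta=1$. Write $u=G_t*v$, where $G_t$ is the Bessel potential kernel and $\|v\|_0=\|u\|_t$. Since $\int G_t^2e^{|x|}dx<\infty$, Cauchy–Schwarz gives $|u(x)|^2\le C_t\int e^{-|x-y|}|v(y)|^2dy$. Summing over the squares gives (4).

**Sums of bumps.** Let the smooth functions $\beta_i$ have supports of diameter $O(\delta)$ with bounded overlap. Suppose that their derivatives of order $l$ are $O((\lambda/\delta)^l)$ for $0\le l\le p$, where $\lambda\ge1$. Then
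$$\Big\|\sum_iy_i\beta_i\Big\|_t\lesssim\delta\,(\lambda/\delta)^t\,|y|\qquad(0\le t\le p).\tag{5}$$
This is immediate for $t=0$ and $t=p$, and follows in between from Hölder's inequality.

### A.2 A Maximal Inequality

**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be independent standard normal variables. For $1\le l\le D$, let $h_{l,t}$ be vectors depending only on $\xi_1,\dots,\xi_{t-1}$. Suppose that $\sum_t|h_{l,t}|^2\le a$ and $\sum_th_{l,t}h_{l,t}^\top\preceq b\mathbf I$ almost surely. Then $M_l=\sum_th_{l,t}\xi_t$ satisfies*
$$\mathbb E\max_l|M_l|^2\le2a+4b\log D.$$

*Proof.* We use Talagrand's inequality [16]. Let $\xi$ have an absolutely continuous law $\mu$ on $\mathbb R$, and let $\xi'$ be its standard normal image under the quantile transform. Then $\mathbb E(\xi-\xi')^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,1))$.

Let $\pi_l$ be the probability that $l$ is the first index attaining the maximum. When $\pi_l>0$, let $\mathbb E_l$ be expectation conditional on that event. Under this conditional law, let $\xi_t'$ be the quantile transform of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$. The chain rule for relative entropy gives
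$$\mathbb E_l\sum_t(\xi_t-\xi_t')^2\le2\log(1/\pi_l).$$
Each $\xi'_t$ is standard normal given the past, so $\mathbb E_l|\sum_th_{l,t}\xi_t'|^2\le a$. Also $|\sum_th_{l,t}(\xi_t-\xi_t')|^2\le b\sum_t(\xi_t-\xi_t')^2$. Hence $\mathbb E_l|M_l|^2\le2a+4b\log(1/\pi_l)$. Average with the weights $\pi_l$. ∎

### A.3 Information under Sequential Sampling

Let $Z=(Z_Q)_{Q\in\mathcal Q}$ be a centered finite-dimensional Gaussian vector divided into blocks. A possibly randomized procedure reads $n$ distinct blocks sequentially. Let $\mathbb P_\Gamma$ be the joint law of its randomness and its observations when $Z$ has covariance $\Gamma$. As in [2], we bound a sum of divergences from one reference law.

**Lemma 3.** *Let $\Gamma\succeq\mathbf I/2$, and let $B_1,\dots,B_K$ be symmetric with operator norm at most $1/4$. Suppose that, for all $Q,Q'$ and $y$,*
$$\sum_k\|B_k(Q,Q')\|_{HS}^2\le a,\qquad\sum_k|(B_ky)_Q|^2\le b|y|^2.$$
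*Call $Q,Q'$ neighbours if some $B_k(Q,Q')\ne0$, and suppose that each block has at most $D\ge1$ neighbours. Then*
$$\sum_k\mathrm{KL}(\mathbb P_\Gamma\,\|\,\mathbb P_{\Gamma+B_k})\le22\,n\big(na+b\log(nD)\big).$$

*Proof.* By conditioning, we may assume that the procedure is deterministic. Let $\mathcal I=(Q_1,\dots,Q_n)$ be the blocks read. A subscript $\mathcal I$ denotes restriction to these blocks. Likelihood ratios are ratios of the Gaussian densities of $Z_{\mathcal I}$, evaluated at the realized $\mathcal I$.

Put $R_k=\Gamma_{\mathcal I}^{-1/2}B_{k,\mathcal I}\Gamma_{\mathcal I}^{-1/2}$, which has norm at most $1/2$, and $\zeta=\Gamma_{\mathcal I}^{-1/2}Z_{\mathcal I}$. Then
$$\sum_\pm\log\frac{d\mathbb P_\Gamma}{d\mathbb P_{\Gamma\pm B_k}}=\tfrac12\log\det(\mathbf I-R_k^2)+\zeta^\top R_k^2(\mathbf I-R_k^2)^{-1}\zeta\le\tfrac43|R_k\zeta|^2 .$$
Let $V$ be $\Gamma_{\mathcal I}^{-1}Z_{\mathcal I}$ padded with zeros, and let $F_Qy=((B_ky)_Q)_{k\le K}$. Divergences are nonnegative and $\Gamma_{\mathcal I}^{-1}\preceq2\mathbf I$, so
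$$\sum_k\mathrm{KL}(\mathbb P_\Gamma\,\|\,\mathbb P_{\Gamma+B_k})\le\tfrac83\,\mathbb E\sum_{Q\in\mathcal I}|F_QV|^2\le\tfrac83\,n\,\mathbb E\max_Q|F_QV|^2.$$

Take the Cholesky factorization $\Gamma_{\mathcal I}=CC^\top$ in the order of reading. Under $\mathbb P_\Gamma$, the innovations $\xi=C^{-1}Z_{\mathcal I}$ are independent standard normal variables. We have $V=\sum_tg_t\xi_t$, where $g_t$ is the $t$-th column of $C^{-\top}$ padded with zeros. This column depends only on the blocks selected before $\xi_t$ is revealed, and it is supported on them. In particular it is a function of $\xi_1,\dots,\xi_{t-1}$. Since $\sum_tg_tg_t^\top$ is $\Gamma_{\mathcal I}^{-1}$ padded with zeros, every $Q$ satisfies
$$\sum_t|F_Qg_t|^2\le2na,\qquad\sum_t(F_Qg_t)(F_Qg_t)^\top\preceq2b\,\mathbf I.$$

Moreover, $F_Qg_t=0$ until a neighbour of $Q$ has been selected. Label the blocks in the order in which this happens, breaking ties by a fixed rule. At most $nD$ labels are used. Set $h_{l,t}=F_Qg_t$ if label $l$ has been given to $Q$ before $\xi_t$ is revealed, and $h_{l,t}=0$ otherwise. Then $\max_Q|F_QV|=\max_l|\sum_th_{l,t}\xi_t|$. Lemma 2 gives $\mathbb E\max_Q|F_QV|^2\le4na+8b\log(nD)$. ∎

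## B Technical Proofs

### B.1 Proof of Lemma 1

The function $u-I_cu$ vanishes at the input sites, and $\|u-I_cu\|_{\nu+1}\lesssim\|u\|_{\nu+1}$. So (i) follows from (3).

For (ii), interpolate $y$ by a sum $u$ of disjoint bumps of radius $\delta/(2q)$. By (5), $\|u\|_0\lesssim\delta|y|$ and $\|u\|_{\nu+1}\lesssim\delta^{-\nu}|y|$. Minimality of $I_cy=I_cu$ gives the first bound, and (i) gives the second.

For (iii), let $u_\omega(x)=e^{i\omega\cdot x}$. Apply (i) to $u_\omega$ times a smooth cutoff equal to one on $S$, and apply (ii) to $u_\omega(\mathbf s)$. This gives
$$L_c^*=\int\hat c(\omega)\|u_\omega-I_cu_\omega\|_S^2\,d\omega\lesssim\int\min\{\delta,\langle\omega\rangle^{-1}\}^{2\nu+2}d\omega\lesssim\delta^{2\nu}.$$
Conversely, the points $s\in S$ at distance at least $\delta/2$ from all input sites have area at least $1-\pi/4$. For such an $s$, take a bump $\beta$ of radius $\delta/2$ centered at $s$, with $\beta(s)=1$. By Cauchy–Schwarz in the reproducing kernel space, the Kriging variance at $s$ is $\gtrsim\|\beta\|_{\nu+1}^{-2}\gtrsim\delta^{2\nu}$. ∎

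### B.2 Proof of Proposition 1

**Assertions (i) and (iii).** For $\Delta=c'-c$, the Kriging equations give $\mathbf v=\Sigma_{c'}(\Lambda_{c'}-\Lambda_c)$. Since $\Sigma_0$, $\Sigma_c$ and $\Sigma_{c'}$ are comparable, (i) follows. Assertion (iii) follows from the two bounds of Lemma 1(ii).

**Assertion (ii).** Let $a^1,\dots,a^d$ be the columns of $\Sigma_0^{-1/2}$, and put $u_l=\sum_ia_i^l\Delta^i$. Let $\chi$ be a smooth compactly supported function equal to one on $S$. By Lemma 1(i),
$$T_c(\Delta)^2=\sum_l\|u_l-I_cu_l\|_S^2\lesssim\delta^{2\nu+2}\sum_l\|\chi u_l\|_{\nu+1}^2.$$
The functions $\sum_ia_i^le^{-i\omega\cdot s_i}$ are orthonormal in $L^2(\hat c_0\,d\omega)$. Bessel's inequality therefore gives
$$\sum_l|\widehat{\chi u_l}(\omega')|^2\le\int|\hat\chi(\omega'-\omega)|^2\frac{|\hat\Delta(\omega)|^2}{\hat c_0(\omega)}\,d\omega.$$
Multiply by $\langle\omega'\rangle^{2\nu+2}\lesssim\langle\omega'-\omega\rangle^{2\nu+2}\langle\omega\rangle^{2\nu+2}$, integrate in $\omega'$, and use (1).

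**Assertion (iv).** Put $p_1=p(p+1)/2+1$. The square $[1/4,3/4]^2$ contains $\gtrsim d$ cells $Q$ of a grid of side $3qp_1\delta$. Each has at least $p_1$ input sites in its interior. By counting dimensions, there is a unit vector $a^Q\in\mathbb R^d$, supported on $p_1$ of these sites, that annihilates all polynomials of degree less than $p$.

We claim that, for every $g$,
$$\sum_Q\big(a^Q\cdot g(\mathbf s)\big)^2\lesssim\delta^{2\nu}\|g\|_{\nu+1}^2.\tag{6}$$
Split $g=g_1+g_2$, where $g_1$ carries the frequencies $|\omega|\le1/\delta$. For $g_2$, apply (4) with $t=\nu+1$. For $g_1$, Taylor's formula gives $|a^Q\cdot g_1(\mathbf s)|\lesssim\delta^p\sup_Q|\nabla^pg_1|$. By (4), the sum of squares is then
$$\lesssim\delta^{-2}\int_{|\omega|\le1/\delta}(\delta|\omega|)^{2p}|\hat g|^2\lesssim\delta^{2\nu}\|g\|_{\nu+1}^2.$$
This proves (6). Apply it to $g=I_{c_0}\mathbf v(s)$, use Lemma 1(ii), and integrate over $s$:
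$$T_c(\Delta)^2\gtrsim\delta^{-2\nu}\sum_Q\|u_Q-I_cu_Q\|_S^2,\qquad u_Q=\sum_ia_i^Q\Delta^i.$$

Normalize $\|\Delta\|_0=1$. It remains to prove $\|u-I_cu\|_S^2\ge1/8$ for each $u=u_Q$. Note that $u$ is supported in $S$. Since $\Delta$ is radial,
$$\|u\|_0^2=(2\pi)^2\int|\hat\Delta(\omega)|^2\sum_{i,l}a_i^Qa_l^QJ_0(|\omega||s_i-s_l|)\,d\omega.$$
The double sum is nonnegative, and it equals $1+O(A^{-1/4})$ when $|\omega|\ge W/\sqrt A$. By the hypothesis with $t=-\nu-1$, the frequencies $|\omega|<W/\sqrt A$ contribute $O(C_0^2A^{-\nu-1})$ to $\|\Delta\|_0^2$. Hence $\|u\|_0^2\ge1/4$ for large $A$.

For large $A$, a square of side $1/W$ contains at most one input site. Thus (4) with $t=2$ gives $|u(\mathbf s)|\lesssim C_0W$. By Lemma 1(ii),
$$\Big|\int_Su\,I_cu\Big|\le\|u\|_{-\nu-1}\|I_cu\|_{\nu+1}\lesssim C_0W^{-\nu-1}\cdot\delta^{-\nu}C_0W\le C_0^2A^{-\nu}.$$
For large $A$ the left side is at most $1/16$. Therefore $\|u-I_cu\|_S^2\ge1/4-1/8$. ∎

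### B.3 Proof of Theorem 1

**Step 1: a family of covariances.** Let $\ell=\min\{r,1/4\}/3$. Let $\psi$ be smooth, supported in $(\ell/2,3\ell)$ and equal to one on $[\ell,2\ell]$. For an integer $K\ge1$, put $W=\pi K/\ell$ and $\omega_k=\pi(K+k)/\ell$ for $1\le k\le K$. Define
$$g_k(x)=W^{-2\nu-3/2}\psi(|x|)\cos(\omega_k|x|),\qquad g_\theta=\sum_{k=1}^K\theta_kg_k.$$
For every $\mu>0$,
$$|\hat g_k(\omega)|\le C_\mu W^{-2\nu-2}\big(1+\big||\omega|-\omega_k\big|\big)^{-\mu}.\tag{7}$$
Indeed, $2\pi\hat g_k(\omega)=W^{-2\nu-3/2}\int\psi(h)\cos(\omega_kh)J_0(|\omega|h)\,h\,dh$, and there are two cases.

- If $|\omega|\ge W/2$, use the classical representation $J_0(t)=\mathrm{Re}(e^{it}a(t))$, where $|a^{(l)}(t)|\le C_lt^{-1/2-l}$ for $t\ge1/2$, and integrate by parts.
- If $|\omega|<W/2$, write $J_0$ as an average of exponentials. All the resulting frequencies in $h$ exceed $W/2$ in absolute value, so the integral is $O(W^{-\mu-1})$.

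The $\omega_k$ lie in $[W,2W]$ and are spaced by $\pi/\ell$. So (7) gives, for every $\mu>0$,
$$\sum_k|\hat g_k(\omega)|\le C_\mu W^{-2\nu-2}\langle\omega/W\rangle^{-\mu},\qquad\int|\hat g_k|\lesssim W^{-2\nu-1}.\tag{8}$$
Since $|\hat g_\theta|^2\le(\sum_k|\hat g_k|)(\sum_k\theta_k^2|\hat g_k|)$, we also get $\|g_\theta\|_t^2\le C_tW^{2t-4\nu-3}|\theta|^2$ for each real $t$. The cosines are orthogonal on $[\ell,2\ell]$, so $\|g_\theta\|_0^2\gtrsim W^{-4\nu-3}|\theta|^2$.

Thus every $g_\theta$ satisfies the norm conditions of Proposition 1(iv), with $C_0$ independent of $K$ and $\theta$. Take $K=\lceil A/\delta\rceil$. Then $W\ge A/\delta$ and $K\asymp W\asymp1/\delta$. Set
$$\bar n=\max\{d^{3/4},\,n\wedge N(E,\delta)\},\qquad\varepsilon=\varepsilon_1d^{3/4}/\bar n,\qquad c_\theta=c_0+\varepsilon g_\theta,$$
where $\theta\in\{-1,0,1\}^K$ and $\varepsilon_1$ is a small constant. By (8) and Assumption 1, $c_\theta\in\mathcal C$. By Proposition 1(i) and (iv),
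$$\mathcal E_{c_\theta}(\Lambda_{c_{\theta'}})\gtrsim\varepsilon^2\delta^{2\nu+1}|\theta-\theta'|^2.\tag{9}$$

**Step 2: reduction to a block model.** We use a windowed Fourier frame [5]. Let $\chi$ be smooth and supported in $(-1,1)^2$, with $\sum_{Q\in\mathbb Z^2}\chi(x-Q)^2=1$. The functions $f_j(x)=\frac12(\cos(\pi j\cdot x)+\sin(\pi j\cdot x))$, $j\in\mathbb Z^2$, form an orthonormal basis of $L^2([-1,1]^2)$.

Let $\mathcal Q$ be the set of $Q\in\mathbb Z^2$ such that $Q^*=\delta(Q+(-1,1)^2)$ meets $E$. Then $|\mathcal Q|\lesssim N(E,\delta)$, and each point lies in at most four of the $Q^*$. With $\tau=p+2$ and a small constant $\lambda_0>0$, define for $Q\in\mathcal Q$
$$f_{Q,j}=\delta^{-1}(\chi f_j)(\cdot/\delta-Q),\qquad\varphi_{Q,j}=\lambda_0\delta^{\nu+1}\langle j\rangle^{-\tau}f_{Q,j},\qquad\varphi^*_{Q,j}=\lambda_0^{-1}\delta^{-\nu-1}\langle j\rangle^{\tau}f_{Q,j}.$$

Apply (5) for each $j$, then Cauchy–Schwarz in $j$, using $\tau>\nu+2$. This gives $\|\sum z_{Q,j}\varphi_{Q,j}\|_{\nu+1}\lesssim\lambda_0|z|$. Fix $\lambda_0$ so that this linear map is a contraction from $\ell^2$ into the reproducing kernel space of $c_0$. Its adjoint is then a contraction too, which means that
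$$c_0(x-y)-\sum_{Q,j}\varphi_{Q,j}(x)\varphi_{Q,j}(y)$$
is positive semidefinite. Let $X^\circ$ be a centered Gaussian field with this covariance. Its increments have smaller variance than those under $c_0$, so we may take it continuous.

Let $B_k$ be the symmetric matrix with entries $\iint g_k(x-y)\varphi^*_{Q,j}(x)\varphi^*_{Q',j'}(y)\,dx\,dy$. Expanding in Fourier series on each $Q^*\times Q'^*$ gives, with absolute convergence,
$$g_k(x-y)=\sum B_k(Q,j;Q',j')\,\varphi_{Q,j}(x)\varphi_{Q',j'}(y)\qquad(x,y\in E).$$
Step 3 will show that, for all $Q,Q'$ and $y\in\ell^2$,
$$\sum_k|y^\top B_ky|\lesssim|y|^2,\qquad\sum_k\|B_k(Q,Q')\|_{HS}^2\lesssim\delta^2,\qquad\sum_k|(B_ky)_Q|^2\lesssim\delta|y|^2.\tag{10}$$
For small $\varepsilon_1$, the first bound gives $\Gamma_\theta:=\mathbf I+\varepsilon\sum_k\theta_kB_k\succeq\mathbf I/2$, and each $\varepsilon B_k$ has norm at most $1/4$.

Let $Z\sim\mathcal N(0,\Gamma_\theta)$ be independent of $X^\circ$. On $E$, the field $X^\circ+\sum Z_{Q,j}\varphi_{Q,j}$ has covariance $c_\theta$. The series converges uniformly almost surely, because $\tau>2$. The law of $X^\circ$ does not involve $\theta$, so we may count $X^\circ$ as part of the procedure's randomness. Every $(n,E)$-procedure can then be simulated by reading $n'=\min\{4n,|\mathcal Q|\}\lesssim\bar n$ blocks $Z_Q$ sequentially.

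**Step 3: proof of (10).** Parseval's identity on $Q^*$ gives
$$\sum_j\Big(\int u\,\varphi^*_{Q,j}\Big)^2\lesssim\delta^{-2\nu-2}\sum_{l\le\tau}\delta^{2l}\int_{Q^*}|\nabla^lu|^2.\tag{11}$$
Sum over $Q$ and dualize. For finitely supported $y$, the function $F=\sum y_{Q,j}\varphi^*_{Q,j}$ then satisfies
$$\int\langle\delta\omega\rangle^{-2\tau}|\hat F|^2\lesssim\delta^{-2\nu-2}|y|^2.\tag{12}$$
Since $y^\top B_ky=(2\pi)^4\int\hat g_k|\hat F|^2$, the first bound in (10) follows from (8) and (12).

Next apply (11) in both variables, using $|\nabla^lg_k|\lesssim\delta^{2\nu+3/2-l}$ for $l\le2\tau$. This gives
$$\|B_k(Q,Q')\|_{HS}^2\lesssim\delta^{-4\nu-4}\cdot\delta^4\cdot\delta^{4\nu+3}=\delta^3.$$
Summing over $k$ proves the second bound.

Finally, apply (11) to $g_k*F$ and bound its derivatives by Fourier inversion. By Cauchy–Schwarz and (8),
$$|(B_ky)_Q|^2\lesssim\delta^{-2\nu}\Big(\int\langle\delta\omega\rangle^\tau|\hat g_k||\hat F|\Big)^2\lesssim\delta\int\langle\delta\omega\rangle^{2\tau}|\hat g_k||\hat F|^2.$$
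Sum over $k$, and use (8) with $\mu=4\tau$ and then (12). This proves the third bound. The bounds extend to $y\in\ell^2$ by density.

**Step 4: information.** Let $\mathbb P_\theta$ be the law of the simulated experiment when $Z$ has covariance $\Gamma_\theta$. Let $\mathbb P_{\theta,k}$ be its law when the covariance is $\Gamma_\theta+\varepsilon B_k$.

First set to zero the entries of each $B_k$ with $|j|>j_0$ or $|j'|>j_0$. This preserves (10). The coordinates with $|j|>j_0$ become independent noise, which we also count as randomness. Lemma 3 then applies with $a\lesssim\varepsilon^2\delta^2$, $b\lesssim\varepsilon^2\delta$ and $D\lesssim d$, the last because $g_k$ has bounded support. Since $\bar n\ge d^{3/4}$, we have $\log(n'D)\lesssim\bar n^{1/3}\le\bar n\delta$. The sum of divergences is therefore
$$\lesssim\varepsilon^2\bar n^2\delta^2=\varepsilon_1^2/\delta\lesssim\varepsilon_1^2K.$$
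For small $\varepsilon_1$, Pinsker's inequality and Cauchy–Schwarz give
$$\sum_k\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta,k})\le K/12\quad\text{for every }\theta.\tag{13}$$

Now let $j_0\to\infty$. The $B_k$ are Hilbert–Schmidt, since $\mathcal Q$ is finite. For covariances $\Gamma,\Gamma'\succeq\mathbf I/4$, the divergence between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,\Gamma')$ is $O(\|\Gamma-\Gamma'\|_{HS}^2)$. So the truncated laws converge in total variation, and (13) holds without truncation.

**Step 5: Assouad's argument** [17]. Let $\tilde\theta$ minimize the distance from $\tilde\Lambda$ to $\Lambda_{c_\theta}$ in the norm $(\int_S\Lambda^\top\Sigma_0\Lambda)^{1/2}$. Let $H$ be the number of $k$ with $\tilde\theta_k\ne\theta_k$. By (9) and the triangle inequality,
$$\mathcal E_{c_\theta}(\tilde\Lambda)\gtrsim\varepsilon^2\delta^{2\nu+1}H.$$
If $\theta_k=0$, then $\mathbb P_{\theta,k}$ is the law obtained by changing $\theta_k$ to $1$, and
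$$\mathbb P_\theta(\tilde\theta_k\ne0)+\mathbb P_{\theta,k}(\tilde\theta_k\ne1)\ge1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta,k}).$$
For $\theta$ uniform on $\{-1,0,1\}^K$, (13) thus gives $\mathbb EH\ge K/3-K/12=K/4$. Since $H\le K$, some $\theta$ satisfies $\mathbb P_\theta(H\ge K/8)\ge1/7$. On that event the excess risk is $\gtrsim\varepsilon^2\delta^{2\nu}\asymp d^{-\nu}d^{3/2}/\bar n^2$. ∎

### B.4 Proof of Proposition 2

Let $g$ be the $p$-th iterated Laplacian of a nonzero smooth radial function supported in $\{1/2<|x|<1\}$. For $W\ge1$, put $\Delta=\varepsilon W^{-2\nu}g(W\cdot)$, with $\varepsilon$ a small constant. Then $|\hat\Delta|\lesssim\varepsilon\langle\omega\rangle^{-2\nu-2}$ and $\|\Delta\|_0\asymp W^{-2\nu-1}$. Since $\hat g(\omega)=O(|\omega|^{2p})$ near zero, the norm conditions of Proposition 1(iv) hold with a fixed $C_0$.

Take $W=A/\min\{\eta,\delta\}$. Then $c_1=c_0+\Delta$ belongs to $\mathcal C$. Moreover $\Delta$ vanishes at $0$ and at every difference of points of $E$. So the training data have the same law under $c_0$ and $c_1$. By the triangle inequality and Proposition 1, every rule $\Lambda$ satisfies
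$$\mathcal E_{c_0}(\Lambda)+\mathcal E_{c_1}(\Lambda)\gtrsim T_{c_0}(\Delta)^2\gtrsim\delta^{-2\nu-2}W^{-4\nu-2}\asymp\delta^{2\nu}\min\{1,\eta/\delta\}^{4\nu+2}.\qquad∎$$

### B.5 Proof of Proposition 3

**Geometry.** Use coordinates along and across the diagonal, so that $S=\{|z_1|+|z_2|\le(r+5\gamma)/2\}$. Every site is within $p/W\le\gamma w/2$ of $P$, and hence lies in $S_w$.

The density of $x_1-x_1'$ is
$$\frac{(r+2\gamma-|z_1|)_+\,(\gamma w-|z_2|)_+}{(r+2\gamma)^2(\gamma w)^2}.$$
It is $\gtrsim1/w$ when $|z|\le r+\gamma$ and $|z_2|\le\gamma w/2$. This region contains a fraction $\gtrsim w$ of each centered circle of radius at most $r+\gamma$. Therefore $\bar\rho\gtrsim1$ on the disc $|z|\le r+\gamma$.

**Mean.** The filter defining $Y$ has transfer function $(2-2\cos(\omega\cdot e/W))^p\lesssim\min\{1,|\omega|/W\}^{2p}$. Hence $\sigma^2:=\mathbb EY(x,e)^2\lesssim W^{-2\nu}$.

Let $\bar Y(x)$ be the average of $Y(x,e)$ over $e$. This field is stationary, with spectral density $b(\omega/W)^2\hat c(\omega)\lesssim W^{-2\nu-2}$. Its covariance $\bar c$ is radial and vanishes for $|z|\ge r+2p/W$, hence for $|z|\ge r+\gamma$. It follows that $\mathbb EU(G)=\int\bar c\,G$. The fraction in (2) is therefore unbiased for $\hat c(\omega)$.

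**Variance.** Let $\pi_P$ be the uniform law on $P$, and put
$$g^2=\iint G^\circ(x-y)^2\,d\pi_P(x)\,d\pi_P(y)=\int_{|z|\le r+\gamma}G^2/\bar\rho .$$
The bound on the spectral density shows that the covariance operator of $\bar Y$ on $L^2(\pi_P)$ has norm $\lambda\lesssim W^{-2\nu-2}/w$.

Given $X'$, $U(G)$ is a two-sample $U$-statistic. We use its Hoeffding decomposition, together with $\mathbb E[\xi^2\xi'^2]\le3\,\mathbb E\xi^2\,\mathbb E\xi'^2$ for centered Gaussian variables.

- The kernel has mean square at most $3\sigma^4g^2$.
- Each first projection has the form $Y(x,e)\int\bar Y(y)G^\circ(x-y)\,d\pi_P(y)$, with mean square at most $3\sigma^2\lambda g^2$.
- The conditional mean is the Gaussian quadratic form $\iint\bar Y(x)\bar Y(y)G^\circ(x-y)\,d\pi_P\,d\pi_P$, with variance at most $2\lambda^2g^2$.

Consequently
$$\mathrm{Var}\,U(G)\le3(\sigma^2/n_W+\lambda)^2g^2\lesssim W^{-4\nu}v_W^2\int_{|z|\le r+\gamma}G^2.\tag{14}$$

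For $G=J_0(|\omega||\cdot|)$ with $|\omega|\asymp W$, the last integral is $\lesssim1/W$. Multiplying by $\langle\omega\rangle^{4\nu+4}$ and integrating over the annulus proves the first bound.

For the second, write $\tilde c_W(z)=U(G_z)$. Here $\hat G_z(\omega)=J_0(|\omega||z|)/(2\pi b(\omega/W))^2$ on the annulus, and $\hat G_z=0$ elsewhere. By Plancherel, $\int G_z^2\lesssim W^2/(1+W|z|)$. Apply (14). ∎

### B.6 Proof of Theorem 2

We have $N(S_w,\delta)\lesssim(w+\delta)d$ and $\delta d\le d^{3/4}$. The lower bound thus follows from Theorem 1.

For the upper bound, we may assume $n\le d$. If $n\wedge wd<d^{3/4}$, the rule $\Lambda_{c_0}$ suffices. Otherwise $w\ge d^{-1/4}$, so Proposition 3 applies to every $W\in\mathcal W$. By Proposition 1(i) and the definition of $c^\star$,
$$\mathcal E_c(\Lambda_{c^\star})^{1/2}\lesssim T(c^\star-c)\le2T(\tilde c-c)+\delta^{\nu+1}.$$

Separation of the input sites gives $\sum_{l\ne i}|s_i-s_l|^{-1}\lesssim d$. Proposition 1(iii) therefore yields the implication
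$$\mathbb E\Delta(z)^2\le\frac{a^2}{1+W|z|}\ \text{ for all }z\quad\Longrightarrow\quad\mathbb E\,T(\Delta)^2\lesssim\delta^{-2\nu}a^2(1+d/W).\tag{15}$$

Write $c=c_{\rm low}+\sum_{W\in\mathcal W}c_W+c_{\rm high}$. The low part has frequencies $\lesssim d^{1/4}$, so Proposition 1(ii) gives $T(c_{\rm low})^2\lesssim\delta^{2\nu+1}$. The high part has frequencies above $d$, so the decay of $J_0$ gives $c_{\rm high}(z)^2\lesssim d^{-4\nu}/(1+d|z|)$. By (15), $T(c_{\rm high})^2\lesssim\delta^{6\nu}\le\delta^{2\nu+1}$.

For $W\in\mathcal W$, put $t=W\delta$. Combine the two bounds of Proposition 3 with Proposition 1(ii) and (15) respectively, using $W\le d$:
$$\mathbb E\,T(\tilde c_W-c_W)^2\lesssim\delta^{2\nu-3}\min\{t^5,t^{1-4\nu}\}\,v_W^2.$$
Minkowski's inequality now gives
$$\big(\mathbb E\,\mathcal E_c(\Lambda_{c^\star})\big)^{1/2}\lesssim\delta^{\nu+1/2}+\delta^{\nu-3/2}\sum_{W\in\mathcal W}\min\{t^{5/2},t^{1/2-2\nu}\}\,v_W.\tag{16}$$

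Choose $n_W=\lceil\kappa_1n\min\{t,1/t\}^\beta\rceil$, where $\beta=\min\{1,\nu-1/4\}$ and $\kappa_1$ is a small constant. The number of sites is $O(\kappa_1n+\log d)$. This is at most $n$, since $n\ge d^{3/4}$ and $d\ge d_0$. We also have
$$v_W\lesssim\frac{\max\{t,1/t\}^\beta}{n}+\frac1{wd\,t^2}.$$
The sum in (16) is then dominated by geometric series on both sides of $t=1$, and is $\lesssim1/n+1/(wd)$. The remaining term $\delta^{\nu+1/2}=\delta^{\nu-3/2}/d$ is absorbed because $w\le1$. Squaring proves the theorem. ∎

### B.7 Proof of Corollary 1

For (i), there is a sequence of values of $d$ along which $N(E,\delta)=O(d^{3/4})$. Apply Theorem 1.

For (ii), draw the design of Section 3.3 for every sufficiently large power of two $W$, with
$$w=w_W=W^{-1/2}\log W,\qquad n_W=\lceil W^{3/2}\log W\rceil.$$
The condition of Proposition 3 holds for all large $W$. Let $E$ be the union of the diagonal and all these sites. It is compact, because $w_W\to0$.

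The levels $W\le1/\eta$ contain $O(\eta^{-3/2}\log(1/\eta))$ sites. The rest of $E$ lies in a strip of width $O(\eta^{1/2}\log(1/\eta))$. This proves the covering bound.

For $W\in\mathcal W$ we have $v_W\lesssim\delta^{3/2}t^{-3/2}/\log d$. Inequality (16) remains valid when the width depends on the level, since it was obtained level by level. It gives $\mathbb E\,\mathcal E_c(\Lambda_{c^\star})\lesssim d^{-\nu}(\log d)^{-2}$, and Lemma 1(iii) concludes the proof. ∎
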